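# An approximation scheme and a dichotomy for time-dependent shortest paths with waiting policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-cost paths in continuous time when each node has its own waiting policy, made of stay limits, fixed charges, and prices that vary with the period and the length of the wait. Travel times and arc costs are positive, continuous and piecewise linear, and shortening a wait never makes it more expensive. Suppose that one may also idle at any node, at a cost per unit of time at most $L$ times that of driving. We prove that a $(1+\varepsilon)$-approximate solution, which meets a deadline and a bound on the total waiting time exactly, can be found in time polynomial in the input size, $L$ and $1/\varepsilon$. It may have exponentially many arcs and is returned in compressed form.

Idling is not needed when the network is consistent, arc costs are travel times, and the price of a wait at a node depends only on its length. We thus obtain a fully polynomial-time approximation scheme for minimizing travel time with a waiting bound at each node, for which the known scheme is pseudo-polynomial. In that setting we also classify every family of prices closed under scaling as polynomial or $\mathcal{NP}$-hard, both with and without a bound on the total waiting time.

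**keywords:** Time-dependent networks; Shortest paths; Waiting policies; Approximation schemes; Dichotomy.

## 1 Introduction

This article is about the time-dependent shortest path problem (TDSP) when stopping is regulated. A vehicle must go from $o$ to $d\neq o$ in a directed graph $G=(V,A)$ with $n$ nodes. The travel time and the cost of an arc are piecewise linear functions of the time at which it is entered. The vehicle may let congestion pass by waiting at the nodes, and each node has a policy that says how long one may wait there and at what price. The sum of all waits is at most $W$. Time is continuous and numbers are written in binary, so the horizon can be exponentially longer than the time spent driving.

Such policies are common in road transportation. Rest areas limit the length of a stay, car parks charge for entry and by the hour, and the rules change between day and night. A driver who wants to reduce emissions should park during the peak hours, and must otherwise keep the engine running. We ask for which policies the best trip can be computed or approximated in time polynomial in the logarithm of the horizon.

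### 1.1 Context and previous works

When overtaking on arcs is impossible, which is the *consistency* or FIFO assumption, earliest arrivals are computed by Dijkstra's algorithm [3, 11]. Without that assumption, the problem is $\mathcal{NP}$-hard if waiting is forbidden [14]. Orda and Rom [12] introduced costs for arcs and for waiting in continuous time. Cai et al. [1] and Dean [2] treated such costs, together with bounds on the waits and other policies, by dynamic programming in discrete time. Their running times grow at least linearly with the horizon. Kleff et al. [8] distinguish cheap waits in parking areas from more expensive stops elsewhere, as we do.

Polynomial algorithms that optimize the waits in continuous time are known for consistent networks with simple policies. Foschini et al. [4] allow waiting at the origin. Omer and Poss [10], whose article is our starting point, minimize travel time when waits are free and only their sum is bounded. He et al. [6, 7] solved that problem independently. They also determined the complexity of variants in which one penalty or one limit applies to a subset of the nodes.

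The situation changes once each wait has its own bound. Omer and Poss [9] showed that minimizing travel time is then $\mathcal{NP}$-hard, and that optimal solutions may cycle a pseudo-polynomial number of times. They gave an approximation scheme whose running time is polynomial in the ratio of $W$ to the smallest travel time, and showed that some harder variants cannot be approximated. To our knowledge, no scheme polynomial in the input size was known, even for this policy.

### 1.2 Definitions and notations

All data are rational. Each arc $e$ has a travel time $C_e$ and a cost $g_e$. Both are positive, continuous and piecewise linear on $\mathbb R^+$, with a constant last piece. We let $c_{\min}$ be the smallest travel time, $g_{\max}$ the largest arc cost, and $\tau_{\max}$ the largest breakpoint.

A *tariff* is a piecewise linear, non-decreasing, left-continuous function $h:\mathbb R^+\to\mathbb R^+\cup\{+\infty\}$ with $h(0)=0$. The *policy* of node $v$ is a finite list of pairs $(J_q,h_q)$, where the $J_q$ are intervals, possibly overlapping or unbounded, and the $h_q$ are tariffs. Waiting at $v$ from time $s$ to time $t$ incurs the *fee*
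$$F_v(s,t)=\sum_q h_q\big(|[s,t]\cap J_q|\big).$$
A stay limit $b$ is the tariff equal to $0$ on $[0,b]$ and to $+\infty$ afterwards. A fixed charge is a jump at $0$, and an hourly price that varies by period is a list of linear tariffs. Replacing a wait by a subinterval never increases its fee.

A *schedule* follows a walk from $o$ to $d$, starting at time $0$. At each visit of a node, except the final visit of $d$, it may *wait* during one interval. Any other time spent at a node is *idling*, which costs $L$ per unit and does not count as waiting. The cost of a schedule is the sum of its arc costs, fees and idling costs. Given a deadline $H$ and $W\in[0,+\infty]$, our general problem is
$$\mathrm{OPT}=\inf\{\mathrm{cost}(S): S\text{ reaches } d\text{ by time }H\text{ and waits at most } W\text{ in total}\}.\tag{TDSPP}$$

**Assumption 1** (Normalization). *We have $L\ge 1$, and $g_e\ge C_e$ for every arc $e$.*

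This only fixes the unit of cost. One can take for $L$ the ratio of the idling rate to the lowest cost of a unit of driving time, or $1$ if that ratio is smaller.

Our second problem involves neither idling nor a deadline, and it requires the following.

**Assumption 2** (Consistency). *For every arc $e$, the function $t\mapsto t+C_e(t)$ is non-decreasing.*

A *path-with-waits* $(p,\mathrm w)$ is a schedule without idling, in which the $i$-th node $v_i$ of the walk $p$ is left after a wait $\mathrm w_i$. Each node $v$ has a single tariff $h_v$, which is infinite on $(0,\infty)$ if waiting is forbidden at $v$. Writing $C(p,\mathrm w)$ for the total travel time, the problem is
$$\min\Big\{C(p,\mathrm w)+\sum_i h_{v_i}(\mathrm w_i):\ \sum_i \mathrm w_i\le W\Big\}.\tag{TDSPT}$$
Zero tariffs give the problem of [10], and stay limits give that of [9].

Good solutions can be too long to list. Let $o$ have stay limit $1$ and a loop of travel time $1/M$, let $C_{od}(t)=\max\{1,M-t\}$, and let $W=+\infty$. Then $M$ laps give cost $2$, whereas a solution with $k$ arcs costs at least $M-k$. We therefore return *compressed* solutions. These are descriptions of polynomial size from which one computes in polynomial time the number of arcs and, for any $i$, the $i$-th arc and the wait before it. For a schedule, one also computes their starting times.

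### 1.3 Contributions

Our main result does not require consistency.

**Theorem 1.** *Under Assumption 1, there is an algorithm that, given $\varepsilon\in(0,1]$, either detects that* TDSPP *is infeasible or returns a compressed feasible schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is polynomial in the input size, $L$ and $1/\varepsilon$.*

This is a fully polynomial-time approximation scheme (FPTAS) whenever idling is no more expensive than driving. Remark 1 shows that the dependence on $L$ and the monotonicity of the tariffs cannot be dropped. For travel times in consistent networks, idling can be eliminated, which removes the pseudo-polynomial factor from the scheme of [9].

**Theorem 2.** *Under Assumption 2,* TDSPT *admits an FPTAS with compressed output, for arbitrary tariffs and arbitrary $W$.*

We then determine when an exact solution is within reach. The *gain* of a tariff $h$ is
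$$\hat h(w)=\max_{0\le x\le w}\big(x-h(x)\big).$$
A family $\mathcal H$ of tariffs is *closed under scaling* if it contains $w\mapsto\lambda h(w/\lambda)$ for all $h\in\mathcal H$ and all rational $\lambda>0$. Let TDSPT$(\mathcal H)$ consist of the consistent instances in which every node either forbids waiting or has a tariff in $\mathcal H$.

**Theorem 3.** *Let $\mathcal H$ be closed under scaling.*

1. *With $W=+\infty$,* TDSPT$(\mathcal H)$ *is polynomial if $\hat h$ is convex for every $h\in\mathcal H$, and $\mathcal{NP}$-hard otherwise.*
2. *With $W$ in the input,* TDSPT$(\mathcal H)$ *is polynomial if there is $r$ such that every gain is either $0$ or $w\mapsto rw$, and $\mathcal{NP}$-hard otherwise.*

Hence, unless $\mathcal P=\mathcal{NP}$, the model of [10] is the only tractable one under a global bound, up to a uniform hourly price and nodes where waiting is useless.

Three difficulties stand in the way of Theorem 1. The horizon cannot be covered by a grid of step $\varepsilon\,\mathrm{OPT}$. The walk is too long to afford a fixed rounding error per arc. Finally, times cannot be rounded freely, since a tiny delay may be very expensive.

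We cut the horizon into polynomially many *cells* on which all arcs are almost static. After a small modification of the schedule, each cell is covered by one wait, or has enough slack to absorb its own rounding errors, or contains few arcs. Cells with slack are handled by repeated squaring, and cells with few arcs are handled without rounding time. These computations are linked by a single continuous quantity, the starting time of the current wait, for which later is always better.

Several ingredients are classical. Rounding costs while keeping exact times comes from restricted shortest paths [5], and keeping one solution per geometric box comes from multicriteria approximation [13]. The polynomial part of Theorem 3 extends the breakpoint decompositions of [4, 6, 7, 10]. We have not tried to optimize the degrees of our polynomials, which are large.

### 1.4 Outline

Section 2 reduces Theorems 1 and 2 to a statement about schedules with a fixed ending time. Section 3 introduces the cells and proves the structural property described above. Section 4 builds the labels and completes the scheme. Section 5 proves Theorem 3. Three longer proofs are given in the appendices.

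## 2 Preliminaries

It is convenient to represent waits by arcs. The *extended graph* $\bar G$ has two nodes $v^-,v^+$ for each $v\in V$, and a sink $z$. It has a *driving arc* $(u^+,v^-)$ for each $(u,v)\in A$, a *waiting arc* $(v^-,v^+)$ with fee $F_v$ for each $v\in V$, and a free waiting arc $(d^-,z)$. A waiting arc $x$ can be traversed in any duration, including zero, and its fee is denoted by $F_x$. Idling is possible at all nodes. No walk of $\bar G$ uses two waiting arcs in a row.

A *$T$-schedule* starts from $o^-$ at time $0$ and is at $z$ at time $T$. Its *active time* $N(S)$ is the time spent driving or idling, so its waits sum to $T-N(S)$. By Assumption 1, $N(S)\le\mathrm{cost}(S)$. Sections 3 and 4 establish the following.

**Proposition 1.** *Let $T,B>0$ be rational, and let $1/\eta\ge 64L$ be an integer. In time polynomial in $1/\eta$ and the size of the data, one can compute a set of triples $(S,c,\nu)$, where $S$ is a compressed $T$-schedule with $\mathrm{cost}(S)\le c$ and $N(S)\ge\nu$, with the following property. For every $T$-schedule $S^*$ of cost at most $B$, some triple satisfies*
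$$c\le \mathrm{cost}(S^*)+26L\eta B\qquad\text{and}\qquad \nu\ge N(S^*)-5\eta B.\tag{1}$$

*Proof of Theorem 1.* If the instance is feasible, replacing all waits and cycles by idling shows that $c_{\min}\le\mathrm{OPT}\le LH+ng_{\max}$. Let $1/\eta=\lceil 64L/\varepsilon\rceil$. We apply Proposition 1 for every $B=2^kc_{\min}\le 2(LH+ng_{\max})$, $k\ge1$, and every
$$T=\min\{H,\,W+i\eta B\},\qquad i=1,\dots,1/\eta .$$
Among all the triples obtained, we select one of smallest *value* $c+L\max\{0,T-\nu-W\}$.

Each triple yields a feasible schedule whose cost is at most its value. Indeed, if $T-\nu>W$, we multiply the duration of every wait by $W/(T-\nu)$, keep its starting time, and idle for the remainder. The waits then sum to at most $W$, no fee increases, and at most $T-\nu-W$ units of idling are added. In particular, an infeasible instance produces no triple.

Now take $B$ with $\mathrm{OPT}<B\le2\,\mathrm{OPT}$, and any feasible schedule $S^*$ of cost at most $B$. Let $i$ be the least integer with $i\eta B\ge N(S^*)$. Then $S^*$ arrives by the corresponding time $T$, and a free wait on $(d^-,z)$ makes it a $T$-schedule with $T-N(S^*)-W\le\eta B$. By (1), some triple has value at most
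$$\mathrm{cost}(S^*)+32L\eta B\le \mathrm{cost}(S^*)+\varepsilon\,\mathrm{OPT}.$$
We conclude by letting $\mathrm{cost}(S^*)$ tend to $\mathrm{OPT}$. □

**Lemma 1.** *Under Assumption 2, deleting the idling of a schedule and shortening some of its waits, while keeping its walk, does not delay its arrival.*

*Proof.* By induction along the walk, each arc is entered no later than before, and hence left no later than before. □

*Proof of Theorem 2.* Consider TDSPP with $g_e=C_e$, $L=1$, policies $(\mathbb R^+,h_v)$, and $H=\tau_{\max}+ng_{\max}$. If $d$ is reachable, the optimum of TDSPT is at most $ng_{\max}$. Waiting after $\tau_{\max}$ can be removed without changing any travel time, so TDSPT can be restricted to solutions that arrive by $H$. The optimum of TDSPP is therefore at most that of TDSPT.

Take the schedule returned by Theorem 1 and delete its idling. The durations and fees of the waits are unchanged, and the arrival is not delayed. The new travel time is thus at most the former sum of travel time and idling, so the cost does not increase. □

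**Remark 1.** The usual reduction from SUBSET SUM, with items $a_1,\dots,a_k$ and target $b$, shows that two features of Theorem 1 are needed. Let $M$ be large.

Forbid waiting, and chain $k$ stages with two routes each, of travel time and cost $2$ and $2+a_i$. Add a last arc of travel time $1$, whose cost is $1$ at time $2k+b$ and $M$ at distance at least $1/2$ from that time. With $L=2M$, the optimum is at most $2k+b+1$ for a yes-instance and at least $M$ otherwise.

If instead tariffs could decrease, take $L=1$ and a path of $k+1$ arcs of travel time $1/M$, whose $i$-th node offers only a free wait of exactly $a_i$. The first $k$ arcs cost $1/M$. The last one costs $1/M$ at time $b+k/M$, and $1$ at distance at least $1/2$ from that time. The optimum is either $(k+1)/M$ or at least $1/2$.

In both cases, no constant ratio can be achieved in time polynomial in the input size unless $\mathcal P=\mathcal{NP}$.

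## 3 Structure of near-optimal schedules

Fix $T$, $B$ and $\eta$ as in Proposition 1. We cut $[0,T]$ at the endpoints of the intervals $J_q$, at the breakpoints of all $C_e$ and $g_e$, and wherever a non-constant piece of one of these functions takes a value $c_{\min}(1+\eta)^i$. This gives polynomially many times $0=\tau_0<\dots<\tau_K=T$ of polynomial size. We call $I_j=[\tau_{j-1},\tau_j]$ a *cell*.

On a cell, each $C_e$ and each $g_e$ varies by a factor of at most $1+\eta$. Moreover, the fee of a wait contained in the cell depends only on its arc and its duration. Set
$$\delta=\eta B/K,\qquad \Gamma=\{\tau_j+i\delta:\ 0\le j\le K,\ i\in\mathbb Z,\ |i|\le 2K/\eta\}\cap[0,T].$$
The grid $\Gamma$ has polynomial size, and it is guaranteed to be fine only within distance $2B$ of the times $\tau_j$.

**Definition 1.** *For a given $T$-schedule, a cell is*

- *still if it is contained in a single wait;*
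- *soft if it is not still, and the time spent waiting or idling in it is at least $3\delta$ plus $\eta$ times the time spent driving in it;*
- *rigid if the time spent waiting in it is zero, and fewer than $2n/\eta$ traversals of driving arcs are contained in it.*

**Proposition 2.** *For every $T$-schedule $S^*$ of cost at most $B$, there is a $T$-schedule $S$ in which every cell is still, soft or rigid, and such that $\mathrm{cost}(S)\le\mathrm{cost}(S^*)+8L\eta B$ and $N(S)\ge N(S^*)$.*

*Proof.* Let $N_j$ be the active time of $S^*$ in $I_j$, and let $\theta_j=\eta N_j+3\delta$. Then $\sum_j\theta_j\le4\eta B$. Still cells are left unchanged. So are the other cells in which $S^*$ waits at least $\theta_j$, and these are soft.

In each remaining cell $I_j$, we first replace all waiting by idling. Since $I_j$ is not contained in a wait, a wait can only lose an initial or a final portion. It thus remains an interval, possibly of length zero, and its fee does not increase.

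Call *short cycle* a portion of the schedule inside $I_j$ that starts and ends at the same node, contains a driving arc, and lasts at most $\theta_j$. While the idling time in $I_j$ is below $\theta_j$ and a short cycle exists, we replace that cycle by idling. The two steps together add at most $2\theta_j$ units of idling. They increase no other cost and create no waiting, which proves the two inequalities.

If the idling time reaches $\theta_j$, the cell is soft. Otherwise no short cycle is left. Among any $n+1$ consecutive driving arcs inside $I_j$, two have the same tail, so these arcs span more than $\theta_j$ units of time. On the other hand,
$$|I_j|<\theta_j+N_j\le(1+1/\eta)\,\theta_j .$$
The cell therefore contains fewer than $(n+1)(1+1/\eta)<2n/\eta$ driving arcs, and it is rigid. □

## 4 Building the labels

We prepare one subroutine for sequences of rigid cells and one for soft cells. A *run* is a portion of schedule whose waits all have length zero. It may idle, and it may cross several cells. Let $Q=5Kn/\eta$.

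**Lemma 2.** *Let $u,u'$ be nodes of $\bar G$ and let $t\le t'$ belong to $\Gamma$. Suppose that some run from $u$ at time $t$ to $u'$ at time $t'$ has at most $Q$ arcs and cost $\kappa\le2B$. Then a run with the same ends and cost at most $\kappa+\delta$ can be found in polynomial time.*

*Proof.* Let $r_e=g_e-LC_e$ for driving arcs, and let $r_e=C_e=0$ for waiting arcs. A run that enters arcs $e_i$ at times $t_i$ costs $L(t'-t)+\sum_i r_{e_i}(t_i)$. For the run of the statement, round each term $r_{e_i}(t_i)$ up to a multiple of $\delta/Q$. This adds at most $\delta$ in total. The rounded terms and their partial sums lie in $[-2LB,3B]$, which contains polynomially many such multiples.

For $i\le Q$ and such a multiple $R$, let $a(i,v,R)$ be the earliest arrival at $v$ with $i$ arcs whose values $r_e$ are bounded by multiples of $\delta/Q$ summing to $R$, all terms and partial sums being in that range. We have $a(0,u,0)=t$ and, since idling is possible,
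$$a(i+1,v',R)=\min_{e=(v,v'),\ \rho}\ \min\{y+C_e(y):\ y\ge a(i,v,R-\rho),\ r_e(y)\le\rho\}.$$
The inner minimum is found by scanning the pieces of $C_e$ and $r_e$. It is an affine function of $a(i,v,R-\rho)$, possibly constant, with coefficients of polynomial size. Hence the sizes of the numbers grow additively with $i$. We return a run with the smallest $R$ such that $a(i,u',R)\le t'$ for some $i$, completed by idling. □

Now fix a cell $I_j$, and let $\bar C_e$ and $\bar g_e$ be the maxima of $C_e$ and $g_e$ on it. A *pattern* $\pi$ is a walk of $\bar G$ in which each traversal of a waiting arc is given a duration in $[0,|I_j|]$ and an *allowance*, at least equal to the fee for that duration in the cell. Let

- $D(\pi)$ be the sum of the $\bar C_e$ over its driving arcs;
- $Y(\pi)$ be the sum of the $\bar g_e$ and of the allowances;
- $P(\pi)$ be the sum of the durations of its waits.

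**Proposition 3.** *For each cell, one can compute in polynomial time a list of compressed patterns, together with their values $D,Y,P$, with the following property. For every pattern $\pi_0$ with $Y(\pi_0)\le2B$, the list contains a pattern $\pi$ with the same end nodes such that*
$$|D(\pi)-D(\pi_0)|\le\delta,\qquad Y(\pi)\le Y(\pi_0)+\delta,\qquad P(\pi)\ge P(\pi_0).\tag{2}$$

*Proof.* The proof is given in Appendix A. □

The last inequality must hold without loss, because $P(\pi_0)$ can be exponentially larger than $B$.

To treat nodes and waits alike, we attach to each node of $\bar G$ a *loop*. This is a waiting arc whose fee is zero for a wait of length zero and infinite otherwise. Loops serve only to name positions, and do not appear in runs or patterns.

**Definition 2.** *A label is a tuple $(x,t,c,\nu,s)$, where $x$ is a waiting arc or a loop, $t\in\Gamma$, $c$ and $\nu$ are multiples of $\delta$, and $s\le t$. It is stored with a partial schedule that is at the tail of $x$ at time $s$, with cost at most $c$ and active time at least $\nu$.*

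The label describes a vehicle that has been waiting on $x$ from $s$ to $t$ and has not yet paid for that wait. Write $\lceil\cdot\rceil_\delta$ and $\lfloor\cdot\rfloor_\delta$ for rounding to multiples of $\delta$. A label is extended to a time $t'\in\Gamma$, $t'\ge t$, by one of three rules.

**Stay.** Create $(x,t',c,\nu,s)$.

**Run.** Choose $x'$. Stop waiting at $t$ and follow the run computed in Lemma 2, if there is one, from the head of $x$ at time $t$ to the tail of $x'$ at time $t'$. If it costs $\kappa$, create
$$\big(x',\ t',\ c+\lceil F_x(s,t)+\kappa\rceil_\delta,\ \nu+\lfloor t'-t\rfloor_\delta,\ t'\big).$$

**Pattern.** This rule requires $[t,t']$ to lie in a cell. Choose $x'$, a listed pattern $\pi$ of that cell from the head of $x$ to the tail of $x'$, and two multiples $f,a$ of $\delta$ in $[0,2B]$. Let $m=\min\{a,t'-t\}$, and require $F_x(s,t)\le f$ and $D(\pi)\le m$. Set
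$$y=\max\{y'\in[t,t']:F_x(s,y')\le f\},\qquad s'=\min\{t',\ y+P(\pi)+m\},\tag{3}$$
where the maximum exists by left-continuity. Create
$$\Big(x',\ t',\ c+\Big\lceil f+Y(\pi)+L\Big(m-\frac{D(\pi)}{1+\eta}\Big)\Big\rceil_\delta,\ \nu+\lfloor m\rfloor_\delta,\ s'\Big).$$

**Lemma 3.** *Each rule extends the stored partial schedule into one that satisfies Definition 2.*

*Proof.* Only the last rule needs an argument. By (3), $t+m\le s'\le y+P(\pi)+m$. So there is $\vartheta\in[0,1]$ with
$$s'=t+m+\vartheta\,\big(y-t+P(\pi)\big).$$
Wait on $x$ until $t+\vartheta(y-t)$, and then follow $\pi$ with all its waits multiplied by $\vartheta$. Idle after each driving arc $e$ until exactly $\bar C_e$ units have elapsed since it was entered. Finally, idle for $m-D(\pi)$.

The extension ends at $s'$ and stays in the cell after time $t$, so the bounds $\bar C_e$, $\bar g_e$ and the allowances apply. Fees and arcs cost at most $f+Y(\pi)$. The added active time is exactly $m$, of which at least $D(\pi)/(1+\eta)$ is driving. □

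> **initialization:** one label $(\text{loop at }o^-,0,0,0,0)$
> 1. compute the cells, $\Gamma$, and the lists of Proposition 3
> 2. **repeat** $2K+1$ times
> 3. &emsp; extend every label in all possible ways by the three rules
> 4. &emsp; discard the labels with $c>2B$
> 5. &emsp; among the labels with the same $(x,t,c,\nu)$, keep one with largest $s$
> 6. **return** the labels $(\text{loop at }z,T,c,\nu,T)$ and their schedules
>
> **Algorithm 1:** Computing the triples of Proposition 1.

**Proposition 4.** *For every $T$-schedule $S^*$ of cost at most $B$, Algorithm 1 returns a label that satisfies (1).*

*Proof.* The proof is given in Appendix B. □

*Proof of Proposition 1.* Correctness follows from Lemma 3 and Proposition 4. Since active time never exceeds cost, the labels that are kept satisfy $0\le\nu\le c\le2B$. There are thus $O(n|\Gamma|K^2/\eta^2)$ of them, and each has polynomially many extensions.

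In (3), the number $y$ is $t'$, or a breakpoint of $F_x(s,\cdot)$, or the solution of a linear equation. In each case $s'$ is an affine function of $s$ with coefficients of polynomial size. As there are $2K+1$ rounds, all numbers keep polynomial size.

A returned schedule consists of at most $2K+1$ waits, explicit runs and scaled compressed patterns. The starting times inside a pattern follow from $\vartheta$ and from the values $D$ and $P$ of its prefixes, so the schedule is compressed. □

## 5 Solving the problem exactly

We now work under Assumption 2. The function $x-h(x)$ is left-continuous, has slopes at most $1$, and jumps only downwards. So the maximum defining $\hat h$ is attained, and $\hat h$ is continuous and piecewise linear, with slopes in $[0,1]$ and $\hat h(0)=0$. Scaling $h$ scales $\hat h$ in the same way.

If $(p,\mathrm w)$ arrives at time $t(p,\mathrm w)$, its cost is $t(p,\mathrm w)-\sum_i(\mathrm w_i-h_{v_i}(\mathrm w_i))$. This is at least
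$$\Psi(p,\mathrm w)=t(p,\mathrm w)-\sum_i\hat h_{v_i}(\mathrm w_i).$$
Conversely, shortening each wait to a maximizer in the definition of its gain gives a solution of cost at most $\Psi(p,\mathrm w)$, by Lemma 1. Hence TDSPT amounts to minimizing $\Psi$ subject to $\sum_i\mathrm w_i\le W$. Note also that $\Psi(p,\mathrm w)\ge C(p,\mathrm w)$.

**Proposition 5.** *Suppose that all gains are convex, and let $Z\in[0,+\infty]$. Then*
$$\Psi_Z(p,\mathrm w)=t(p,\mathrm w)-\min\Big\{Z,\sum_i\hat h_{v_i}(\mathrm w_i)\Big\}$$
*can be minimized over all paths-with-waits in polynomial time.*

*Proof.* Since $\Psi_Z\ge C$, only finitely many walks matter. Waiting after $\tau_{\max}$ is useless, so a minimizer exists by compactness. Its positive waits, or *stops*, cut it into *legs*, the first of which may be empty. A leg that follows a stop is *anchored* if it enters some arc at a breakpoint of that arc. Choose a minimizer with the fewest stops and, among those, with the most anchored legs.

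Suppose that a leg follows a stop and is not anchored. Shift its departure time while keeping the other legs fixed. Consider the interval of shifts on which its arcs stay on their pieces and the adjacent waits stay non-negative. This interval contains $0$ in its interior, and all times are affine on it. At each of its endpoints, a stop disappears or the leg becomes anchored.

If the leg is not the last one, the interval is bounded. Indeed, as the shift grows, either the next wait decreases linearly, or the first arc with slope $-1$ reaches the end of its piece. The final arrival is fixed and the total gain is convex in the shift. Some endpoint is therefore also a minimizer, a contradiction.

If the leg is the last one and the total gain is below $Z$, then $\Psi_Z$ is concave from the left endpoint to slightly beyond $0$. Being minimal at $0$, it is constant there, and the left endpoint gives the same contradiction. Thus every leg that follows a stop is anchored, except possibly the last one when the total gain is at least $Z$.

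Call *anchors* the pair $(o,0)$ and the pairs $(u,\tau)$ where $\tau$ is a breakpoint of an arc leaving $u$. For an anchor $a=(u,\tau)$, let $\mathrm{EA}_a(v)$ be the earliest arrival at $v$ when leaving $u$ at $\tau$. Let $\mathrm{LD}_a(v)$ be the latest departure from $v$ that reaches $u$ by $\tau$. Both are computed by Dijkstra's algorithm. Set $M(o,0)=0$ and, by increasing time,
$$M(a')=\max\big\{M(a)+\hat h_v\big(\mathrm{LD}_{a'}(v)-\mathrm{EA}_a(v)\big)\big\},$$
where the maximum is over anchors $a$ strictly earlier than $a'$ and nodes $v$ with $\mathrm{EA}_a(v)\le\mathrm{LD}_{a'}(v)$. We return the best of the following candidates.

1. For each anchor $a$, go from $a$ to $d$ as fast as possible. The value is $\mathrm{EA}_a(d)-\min\{Z,M(a)\}$.
2. For each anchor $a$ and node $v$, let $w\ge0$ be least with $M(a)+\hat h_v(w)\ge Z$, if it exists. Leave $v$ at $\mathrm{EA}_a(v)+w$ and go to $d$ as fast as possible. The value is the arrival time minus $Z$.

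A candidate may idle, wait twice during a visit, or wait at the very end. Convex gains are superadditive and have slopes at most $1$. So by Lemma 1, merging or deleting these periods gives a path-with-waits of no greater value.

Conversely, take $(o,0)$ and one anchor on each anchored leg of the minimizer. Consecutive anchors $a,a'$ are separated by one stop, at some node $v$, and this stop lies within $[\mathrm{EA}_a(v),\mathrm{LD}_{a'}(v)]$. By induction, $M$ is at least the gain collected up to each of these anchors. If no stop follows the last of them, the first candidate is at least as good as the minimizer. Otherwise the second one is, because its wait starts no later and lasts no longer than the final stop. □

**Proposition 6.** *Let $\mathcal H$ be closed under scaling.*

1. *If some gain is not convex,* TDSPT$(\mathcal H)$ *is $\mathcal{NP}$-hard, both for $W=+\infty$ and for finite $W$ in the input.*
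2. *If all gains are convex, but the nonzero gains are not all equal to one linear function,* TDSPT$(\mathcal H)$ *is $\mathcal{NP}$-hard with $W$ in the input.*

*Proof.* The proof is given in Appendix C. □

*Proof of Theorem 3.* The hardness claims are Proposition 6. The first polynomial case is Proposition 5 with $Z=+\infty$. For the second one, with $W$ finite, take $Z=rW$, so that $\Psi_Z=\Psi$ on feasible solutions. In a minimizer of $\Psi_Z$, delete the waits with zero gain and shorten the others until their sum is at most $W$. By Lemma 1, this does not increase $\Psi_Z$. □

## A Proof of Proposition 3

A pattern with $Y\le2B$ has at most $2B/c_{\min}$ driving arcs. It thus has at most $2^k$ arcs, where $k=\lceil\log_2(4B/c_{\min}+1)\rceil$. Let
$$\gamma=\frac{\delta}{8B(k+1)},\qquad \mu=\min\{c_{\min},\,2^{-k-2}\delta\},$$
so that $(1+\gamma)^{k+1}\le1+\delta/(4B)\le 2$.

The list $\mathcal L_0$ contains the empty walk at each node and each single driving arc. For each waiting arc and each allowance equal to $0$ or to some $\mu(1+\gamma)^i\le4B$, $i\geq0$, it also contains that arc with the longest duration that the allowance pays for. For a concatenation of members of $\mathcal L_0$, each of $D$ and $Y$ is either zero or at least $\mu$.

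Partition these values into $\{0\}$ and the intervals $[\mu(1+\gamma)^i,\mu(1+\gamma)^{i+1})$. Two patterns are *similar* if they have the same end nodes, their values of $D$ are in the same class, and so are their values of $Y$. To obtain $\mathcal L_{i+1}$, form all concatenations of two members of $\mathcal L_i$, and keep one with the largest $P$ in each similarity class. We return $\mathcal L_k$.

We claim that for each concatenation of at most $2^i$ members of $\mathcal L_0$, the list $\mathcal L_i$ has a pattern with the same end nodes, no smaller $P$, and values $D$ and $Y$ within a factor $(1+\gamma)^i$ in both directions. This follows by induction. Split the concatenation into two halves and replace each half by its representative. The selection within a similarity class then costs one more factor $1+\gamma$.

Given $\pi_0$, raise each allowance $q$ to the next value used in $\mathcal L_0$, which is at most $(1+\gamma)q+\mu$, and lengthen the wait accordingly. This keeps $D$ and does not decrease $P$. The claim gives $\pi\in\mathcal L_k$ with $P(\pi)\ge P(\pi_0)$ and
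$$Y(\pi)\le(1+\gamma)^{k}\big((1+\gamma)Y(\pi_0)+2^k\mu\big)\le Y(\pi_0)+\delta .$$
Since $D(\pi_0)\le Y(\pi_0)\le2B$, we also have $|D(\pi)-D(\pi_0)|\le\delta/2$. This proves (2).

All values of $D$ and $Y$ are at most $2^k\max\{4B,g_{\max}\}$, so there are polynomially many classes. The values $D,Y,P$ are sums of at most $2^k$ terms taken from polynomially many rationals of polynomial size, so they have polynomial size. Each pattern is stored as two pointers to the previous list, together with these values and its numbers of driving and waiting arcs. Descending the pointers gives any arc and the values of any prefix. □

## B Proof of Proposition 4

Let $S$ be given by Proposition 2, so that $\mathrm{cost}(S)\le9B/8$. A cell that is both soft and rigid is treated as soft. We divide $S$ into pieces and imitate each piece by one rule.

**The cuts.** A *cut* is a pair $(x,t)$ made of a waiting arc or loop and a time of $\Gamma$. The first cut is the loop at $o^-$ at time $0$, and the last one is the loop at $z$ at time $T$. A still cell $I_j$, covered by a wait on $x$, has the cuts $(x,\tau_{j-1})$ and $(x,\tau_j)$.

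For a soft cell $I_j$, let $\alpha$ and $\beta$ be its first and last times that are not interior to the traversal of a driving arc. The *position* of $S$ at such a time is the current waiting arc if the time is interior to a wait. Otherwise it is the loop at the first node that $S$ occupies at that time. Let $x$ and $x'$ be the positions at $\alpha$ and $\beta$.

Round $\alpha$ up to $\alpha'\in\Gamma$ and $\beta$ down to $\beta'\in\Gamma$. A driving arc of $S$ lasts less than $2B$, so $\alpha'-\alpha\le\delta$ and $\beta-\beta'\le\delta$. Softness gives $\alpha'<\beta'$. The cuts of the cell are $(x,\alpha')$ and $(x',\beta')$. If $\alpha'\ne\alpha$, then $\alpha>\tau_{j-1}$ is the end of a driving arc, and $x$ is a loop. Likewise, $x'$ is a loop if $\beta'\neq\beta$.

The cuts delimit at most $K$ still or soft pieces, and at most $K+1$ *gaps* before, between and after them. We show that each cut $(x,t)$ in turn is reached by a label $(x,t,c,\nu,s)$ such that

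$(*)$ $s=t$ if $x$ is a loop, and otherwise $s$ is at least the starting time of the corresponding wait of $S$.

Step 5 of the algorithm preserves $(*)$, $c$ and $\nu$. In the accounting, the fee of a wait at a cut belongs to the soft piece or gap in which that wait is left.

**Still pieces.** The rule Stay preserves $(*)$ and changes neither $c$ nor $\nu$.

**Gaps.** Suppose that the wait at the first cut of a gap continues after the time of that cut. Then the next cell contains some waiting, so it is still or soft, and its opening cut is the same cut. There is nothing to do in that case. The same holds if the wait at the second cut starts before its time.

Otherwise, the portion of $S$ in the gap consists of rigid cells and of driving arcs that cross cell boundaries, so it is a run. It has at most $2Kn/\eta$ driving arcs, hence at most $Q$ arcs. We extend it to the times of the cuts by idling at most $\delta$ at each end. The result costs less than $2B$, so Lemma 2 applies and we use the rule Run.

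By $(*)$, the fee paid is at most that of $S$. The new label satisfies $(*)$. The increase of $c$ exceeds the cost of $S$ in the gap by at most $2L\delta+2\delta\le4L\delta$. The increase of $\nu$ is at least the active time of $S$ in the gap minus $\delta$.

**Soft pieces.** Since the cell is not still, $x$ and $x'$ do not refer to the same wait. Between $\alpha$ and $\beta$, the schedule $S$ waits $w_0\ge0$ on $x$, follows a walk from the head of $x$ to the tail of $x'$, and waits $w_1\ge0$ on $x'$. Along that walk, let $D_0$, $P_0$ and $\iota$ be the driving, waiting and idling times, and let $Y_0$ be the sum of the arc costs and fees. Then
$$\beta-\alpha=w_0+D_0+P_0+\iota+w_1\ \ge\ (1+\eta)D_0+3\delta,\tag{4}$$
where the inequality is softness.

The walk, with its durations and fees, is a pattern $\pi_0$ with $D_0\le D(\pi_0)\le(1+\eta)D_0$ and $Y(\pi_0)\le(1+\eta)Y_0\le2B$. Let $\pi$ be given by (2). We apply the rule Pattern with $t=\alpha'$, $t'=\beta'$, this pattern $\pi$, and
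$$f=\lceil f_0\rceil_\delta,\qquad a=\lceil(1+\eta)D_0+\iota+\delta\rceil_\delta,$$
where $f_0$ is the fee of the whole wait of $S$ on $x$. Both numbers are at most $2B$.

The rule is applicable. By $(*)$, $F_x(s,\alpha')\le f$. Moreover $D(\pi)\le(1+\eta)D_0+\delta$, which is at most $a$ and, by (4), at most $\beta'-\alpha'$. Hence $D(\pi)\le m$.

We next check that $s'\ge\min\{\beta',\beta-w_1\}$, which is $(*)$ for the new label. Property $(*)$ for the old label gives $y\ge\min\{\beta',\alpha'+w_0\}$. If $y=\beta'$ or $m=\beta'-\alpha'$, then $s'=\beta'$. Otherwise $y\geq\alpha+w_0$ and $m=a\ge D_0+\iota$, so
$$y+P(\pi)+m\ge\alpha+w_0+P_0+D_0+\iota=\beta-w_1 .$$

For the cost, we have
$$m-\frac{D(\pi)}{1+\eta}\le(1+\eta)D_0+\iota+2\delta-\frac{D_0-\delta}{1+\eta}\le\iota+2\eta D_0+3\delta .$$
Using $D_0\le Y_0$ and $L\ge1$, the increase of $c$ is therefore at most
$$(f_0+Y_0+L\iota)+3L\eta Y_0+6L\delta,$$
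where the first term is the cost of $S$ in the piece. Finally, $m\ge D_0+\iota-2\delta$. So the increase of $\nu$ is at least the active time of the piece minus $3\delta$.

**Summing up.** The values $Y_0$ sum to at most $9B/8$, and $K\delta=\eta B$. At the last cut,
$$c\le\mathrm{cost}(S)+4L\eta B+6LK\delta+4L(K+1)\delta\le \mathrm{cost}(S^*)+26L\eta B,$$
$$\nu\ge N(S)-3K\delta-(K+1)\delta\ge N(S^*)-5\eta B .$$
The bound on $c$ is below $2B$, so step 4 discards none of the labels used. At most $2K+1$ rules were applied, so the final label is returned. □

## C Proof of Proposition 6

We reduce from SUBSET SUM, with positive integers $a_1,\dots,a_k$ and target $0\le b\le\sum_ia_i$. Both constructions use nodes $o=u_0,\dots,u_k=d$ at which waiting is forbidden. Stage $i$ has two further nodes $x_{i\ell}$, $\ell\in\{0,1\}$. Each has an *entry arc* $(u_{i-1},x_{i\ell})$ with constant travel time and an *exit arc* $(x_{i\ell},u_i)$. A solution chooses an option $\ell_i$ and a wait $\mathrm w_i$ at each stage. We define a threshold $\Theta$ such that $\Psi\le\Theta$ can be achieved if and only if $\sum_i\ell_ia_i=b$ for some choice of options.

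**Item 1.** Let $\hat h$ be non-convex. There are rationals $0<\gamma\le w^*$ such that $\hat h$ is affine on $[w^*-\gamma,w^*]$ and on $[w^*,w^*+\gamma]$, with slopes $\rho+\sigma$ and $\rho-\sigma$, where $\sigma>0$. Then $0<\rho<1$ and $m^*=\hat h(w^*)>0$. Set
$$\zeta=\frac{\gamma}{4\sum_ia_i},\qquad y_{i\ell}=\ell\zeta a_i,\qquad \lambda_{i\ell}=1+\frac{\rho\, y_{i\ell}}{m^*},\qquad \Lambda=2+w^*\Big(1+\frac{\gamma}{m^*}\Big).$$
Node $x_{i\ell}$ receives $h$ scaled by $\lambda_{i\ell}$. For $|\Delta|\le\gamma$, the gain of a wait $\lambda_{i\ell}w^*+\Delta$ at this node is
$$m^*+\rho\,(y_{i\ell}+\Delta)-\sigma|\Delta|.\tag{5}$$

Let $\Theta=k(\Lambda-m^*)+(1-\rho)\zeta b$, which is positive. The entry arc has travel time $\Lambda+y_{i\ell}-1-\lambda_{i\ell}w^*\ge1$. Put $l_i=i\Lambda$ for $i<k$ and $l_k=k\Lambda+\zeta b$. The exit arc has travel time $\max\{1,l_i-t\}$ as long as $t+1\le i\Lambda+\gamma/4$. This travel time then grows linearly to $\Theta+1$, reached when $t+1=i\Lambda+\gamma/2$, and remains constant. The network is consistent.

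If $\sum_i\ell_ia_i=b$, wait $\lambda_{i\ell_i}w^*$ at stage $i$. Every exit arc then takes time $1$, the arrival time is $k\Lambda+\zeta b$, and (5) gives $\Psi=\Theta$. These waits sum to at most $k\Lambda$, so we may take $W=k\Lambda$ or $W=+\infty$.

Conversely, suppose that $\Psi\le\Theta$. Let $t_i$ be the time at which the $i$-th exit arc is entered, and set $z_i=\max\{t_i+1,l_i\}$ and $z_0=0$. Node $u_i$ is reached no earlier than $z_i$. Since the travel time is at most $\Theta$, we have $z_i\in[i\Lambda,i\Lambda+\gamma/2]$. Hence $\Delta_i=z_i-z_{i-1}-\Lambda-y_{i\ell_i}$ satisfies $|\Delta_i|\le\gamma$, and $\mathrm w_i\le\lambda_{i\ell_i}w^*+\Delta_i$. Gains are non-decreasing, so (5) gives
$$\Psi\ge k(\Lambda-m^*)+(1-\rho)(z_k-k\Lambda)+\sigma\sum_i|\Delta_i| .$$
As $z_k\ge k\Lambda+\zeta b$, this forces $z_k=k\Lambda+\zeta b$ and $\Delta_i=0$ for all $i$. Therefore $\sum_i\ell_ia_i=b$.

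**Item 2.** There are tariffs $h_0,h_1\in\mathcal H$ and rationals $w_0,w_1>0$ such that the ratios $r_\ell=\hat h_\ell(w_\ell)/w_\ell$ satisfy $r_0>r_1>0$. This is clear if two gains are linear with distinct positive slopes. Otherwise some gain is convex and not linear. It then equals $rw-c$ for large $w$, with $r,c>0$, and two large values of $w$ will do. Set
$$\rho=\frac{r_1}2,\qquad\kappa=\frac{r_0-\rho}{r_1-\rho}>1,\qquad q_{i0}=a_i,\qquad q_{i1}=\kappa a_i ,$$
so that $(r_\ell-\rho)q_{i\ell}=(r_0-\rho)a_i$ for both options.

Node $x_{i\ell}$ receives $h_\ell$ scaled by $q_{i\ell}/w_\ell$. Its gain $\hat h_{i\ell}$ equals $r_\ell q_{i\ell}$ at $q_{i\ell}$. It is at most $r_\ell w$ before that point, by convexity, and has slopes at most $1$ after it. Thus
$$\hat h_{i\ell}(w)\le\rho w+(r_0-\rho)a_i+\psi(w-q_{i\ell}),\tag{6}$$
with equality at $w=q_{i\ell}$, where $\psi(x)=x$ for $x\ge0$ and $\psi(x)=\rho x$ for $x<0$.

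Let $t_0=0$ and $t_i=t_{i-1}+\kappa a_i+2$. The entry arc has travel time $1+\kappa a_i-q_{i\ell}$. The exit arc, entered at time $t$, is left at time $t_i+(2/\rho)\max\{0,t-t_i+1\}$, except that its travel time stays constant once it has increased to $t_k+1$. The network is consistent. Finally, let
$$W=\sum_ia_i+(\kappa-1)b,\qquad\Theta=t_k-\rho W-(r_0-\rho)\sum_ia_i .$$

If $\sum_i\ell_ia_i=b$, the waits $q_{i\ell_i}$ sum to $W$, each $u_i$ is reached at $t_i$, and $\Psi=\Theta$.

Conversely, a feasible solution with $\Psi\le\Theta$ has travel time below $t_k+1$, so it avoids the last piece of the exit arcs. Let $t_i+\xi_i$ be its arrival time at $u_i$, so that $\xi_i\ge0$ and $\xi_0=0$. The exit arc gives $\mathrm w_i-q_{i\ell_i}\le\rho\xi_i/2-\xi_{i-1}$, and hence
$$\psi(\mathrm w_i-q_{i\ell_i})\le\rho\xi_i/2-\rho\xi_{i-1}.$$
Summing (6), we obtain
$$\Psi\ \ge\ \Theta+\rho\Big(W-\sum_i\mathrm w_i\Big)+\xi_k-\sum_i\psi(\mathrm w_i-q_{i\ell_i})\ \ge\ \Theta+\rho\Big(W-\sum_i\mathrm w_i\Big)+\frac\rho2\sum_i\xi_i .$$
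So all $\xi_i$ vanish and the waits sum to $W$. Each term $\psi(\mathrm w_i-q_{i\ell_i})$ is then non-positive, and the first inequality forces it to be zero. Hence $\sum_iq_{i\ell_i}=W$, that is, $\sum_i\ell_ia_i=b$. □
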